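\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bW{{\bf W}}
\def\bb{{\bf b}}
\def\bw{{\bf w}}
\def\cH{{\cal H}}
\def\cF{{\cal F}}
\def\cE{{\cal E}}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{\bf Approximation Power and VC Dimension of Deep Convolutional Neural Networks: A Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much a convolutional neural network gains from its depth is a basic question in the theory of deep learning. For the pure convolutional ReLU network, which has one channel, masks of a fixed length, free biases and increasing widths, universality and consistency are known, but the orders of its approximation error and of its VC dimension are not. We determine both by studying products of convolution matrices and activation matrices. For masks with at least three entries and depth $L$, the VC dimension is of order exactly $L^3$, and the uniform error on the $\alpha$-H\"older ball in $d$ variables is of order exactly $L^{-3\alpha/d}$, for every $\alpha>0$. No logarithmic factor is present. Both orders are attained when a single frozen mask is used in every layer, so that only the biases and the output layer are trained. We characterize the masks for which this is true in every dimension.
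\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) underlie much of the progress of machine learning on images and speech, and considerable effort has gone into explaining what convolution and depth contribute. The simplest model for this purpose has one channel, no pooling and no fully connected hidden layer. Each layer convolves its input with a mask of $s+1$ entries, adds a bias vector and applies the ReLU function, so the width grows by $s$. Zhou \cite{Zhou} proved that these networks are universal approximators. Lin, Wang, Wang and Zhou \cite{Lin} proved that they are universally consistent. Xu and Zhang \cite{XZ} gave conditions under which they converge as the depth tends to infinity.

Our concern is the quantitative problem that these results leave open: how accurately can such a network of depth $L$ approximate, and how many points can it shatter? For fully connected networks the answers are known \cite{BHLM,Lu,Siegel,Yarotsky18,YZ}. Rates for CNNs have been derived with the help of several channels or of residual blocks \cite{Oono,Petersen,YFZ}. For one channel, the best rate we know of on the $\alpha$-H\"older ball is $O(L^{-\alpha/d})$ for $\alpha<(d+3)/2$. It is due to Yang and Zhou \cite{YangZhou}, who obtain it with biases of a special form and point out that fully connected networks do better by bit extraction. In the other direction, the general bound of \cite{BHLM} gives pseudo-dimension $O(L^3\log L)$, as used in \cite{Lin}, which excludes errors of smaller order than $(L^3\log L)^{-\alpha/d}$. Thus even the exponent was undetermined.

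We close this gap. For $s\ge2$ and all $d\ge1$ and $\alpha>0$, the VC dimension is of order $L^3$ and the approximation error is of order $L^{-3\alpha/d}$. Moreover, training the masks improves only the constants. The same orders hold if every layer uses the mask $(1,1,-1)$, and we find all masks with this property. As a consequence, least squares over one-channel CNNs attains the minimax rate of nonparametric regression up to a logarithm, for every order of smoothness.

We use the matrix formulation of \cite{XZ}. There the ReLU function is replaced by diagonal $0$--$1$ activation matrices $J_n$, and the network is studied through the products $\prod_nJ_n\bW_n$ of matrices of increasing sizes, for arbitrary $J_n$. In \cite{XZ} this arbitrariness is an obstacle to convergence. Here it is a resource, because the biases can impose any sequence $J_n$. Our first step is to design sequences which make a frozen mask copy, add and negate signals. Negation comes with a factor that we cannot choose, so we have no exact way to make two signals cross. We therefore build a memory of order $L^3$ bits that needs no crossings. Our second step is to count the sequences $J_n$ that can occur on a finite sample. The usual count loses a logarithm in every layer, and we avoid this loss by using the fact that a neuron has at most $s+1$ inputs.

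Several ingredients are borrowed. Making neurons linear by large biases is a device of \cite{Zhou}. Bit extraction and layerwise counting of sign patterns come from \cite{BMM,BHLM}, and the use of bit extraction in approximation from \cite{Yarotsky18,YZ}. We encode smooth functions in the manner of \cite{KT}, and we remove exceptional regions by a median as in \cite{Lu,Siegel}. Charging a region to a point determined by few constraints is standard in discrete geometry \cite{CS}, and vertices were used to count activation regions in \cite{Hanin}. Universality with frozen weights and learned biases was proved for wide random networks in \cite{Williams}.

Section 2 fixes the notation. Section 3 shows that products with prescribed activation matrices execute simple programs, and Section 4 constructs the two programs that we need. Section 5 counts activation matrices. In Section 6 these results are combined to prove the main theorems.

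\section{Convolutional Neural Networks with a Frozen Mask}

In this section we describe the networks in matrix form and define the quantities to be determined.

Let $\sigma(y):=\max(y,0)$, fix integers $d,s\ge1$, and put $m_n:=d+ns$. A mask $\bw^{(n)}=(w^{(n)}_0,\dots,w^{(n)}_s)$ defines the Toeplitz matrix $\bW_n\in\bR^{m_n\times m_{n-1}}$ with $(\bW_n)_{ik}=w^{(n)}_{i-k}$ for $0\le i-k\le s$ and zeros elsewhere. With arbitrary bias vectors $\bb_n\in\bR^{m_n}$, the network is
$$
x^{(0)}:=x\in[0,1]^d,\qquad x^{(n)}:=\sigma(\bW_nx^{(n-1)}+\bb_n),\quad 1\le n\le L.
$$
We write $\cH_L$ for the set of all functions $x\mapsto {\bf c}\cdot x^{(L)}+c_0$ obtained in this way. For a given $\bw\in\bR^{s+1}$, the subset $\cH_L(\bw)$ consists of those obtained with $\bw^{(n)}=\bw$ for all $n$.

The activation matrix $J_n$ at the input $x$ is diagonal. Its $i$-th diagonal entry is $1$ if the pre-activation $(\bW_nx^{(n-1)}+\bb_n)_i$ is positive, and $0$ otherwise. By induction, as in \cite[Section 3]{XZ},
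\begin{equation}\label{product}
x^{(n)}=\biggl(\prod_{k=1}^nJ_k\bW_k\biggr)x+\sum_{l=1}^n\biggl(\prod_{k=l+1}^nJ_k\bW_k\biggr)J_l\bb_l,
\end{equation}
where factors with larger indices stand on the left.

For $\alpha>0$ let $r_\alpha:=\lceil\alpha\rceil-1$. The H\"older ball $\cF^\alpha$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r_\alpha$ are bounded by $1$, and whose derivatives of order $r_\alpha$ are $(\alpha-r_\alpha)$-H\"older with constant $1$. For a class $\cH$ we set
$$
\cE_\alpha(\cH):=\sup_{f\in\cF^\alpha}\ \inf_{h\in\cH}\ \max_{x\in[0,1]^d}|f(x)-h(x)|.
$$
The pseudo-dimension $\Pdim\cH$ is the largest $M$ for which there are points $x_\mu$ and thresholds $t_\mu$, $1\le\mu\le M$, such that $({\bf 1}[h(x_\mu)>t_\mu])_\mu$ takes all $2^M$ values as $h$ ranges over $\cH$. Requiring $t_\mu=0$ defines $\VC\cH$. Constants denoted by $c,C$ or implied by $O(\cdot)$ depend only on $d,s,\alpha$ and $\bw$.

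The following standard argument \cite{Yarotsky17} links these quantities. By adding disjoint scaled bumps, one finds functions in $\cF^\alpha$ that take the values $\pm cK^{-\alpha}$, with any prescribed signs, on a grid of $K^d$ points. If $K^d>\VC\cH$, some choice of signs is missed by $\cH$. Hence
\begin{equation}\label{link}
\cE_\alpha(\cH)\ge c\,(1+\VC\cH)^{-\alpha/d}.
\end{equation}

\begin{definition}{\bf (Admissible masks)}
Let $S:=\{j:w_j\ne0\}$. The mask $\bw$ is \emph{primitive} if the differences of elements of $S$ generate $\bZ$. It is \emph{balanced} if there are $\epsilon,\eta\in\{-1,1\}$ with $\sgn w_j=\epsilon\eta^j$ for all $j\in S$. It is \emph{admissible} if it is primitive and not balanced.
\end{definition}

For $s\ge2$ the mask $(1,1,-1,0,\dots,0)$ is admissible. A mask with independent centered Gaussian entries is admissible with probability $1-2^{1-s}$.

\section{Products of Matrices with Prescribed Activations}

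We now show that an admissible mask can be programmed through its activation matrices.

It is convenient to index neurons by pairs $(n,i)$ with $i\in\bZ$ and to pad the input with zeros. This does not enlarge $\cH_L(\bw)$, since a neuron outside $1\le i\le m_n$ is independent of $x$ and its contribution can be moved into the biases. Zeros at the ends of the mask now merely translate the layers, so in this section we assume $w_0w_s\ne0$.

Let the input range over a compact set. Once the earlier layers are chosen, a very negative bias makes a neuron \emph{off}, with output zero, and a very positive bias makes it \emph{linear}. Any prescribed activation matrices are obtained in this way. Join $(n,i)$ to $(n+1,i+j)$ by an edge of weight $w_j$ for each $j\in S$. An entry of the product $\prod_kJ_k\bW_k$ in (\ref{product}) is then the sum of the weights of all paths through linear neurons between its two endpoints. A path is described by a \emph{word} $(j_1,\dots,j_l)\in S^l$, which has length $l$, sum $\sum j_k$ and weight $\prod w_{j_k}$.

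\begin{lemma}\label{words}
If $\bw$ is admissible, then there are two words of equal length whose sums differ by $1$. Moreover, for some $T\ge12$ divisible by $4$, there is a word of length $T$, sum $sT/2$ and negative weight.
\end{lemma}

\begin{proof}
By primitivity, the homomorphism $a\mapsto(\sum a_j,\sum ja_j)$ maps $\bZ^S$ onto $\bZ^2$. The positive and negative parts of a preimage of $(0,1)$, read as multiplicities of letters, give the first claim.

Consider the character $\chi(a):=\prod_j(\sgn w_j)^{a_j}$. If it were trivial on the kernel, it would have the form $\epsilon^{\sum a_j}\eta^{\sum ja_j}$, and $\bw$ would be balanced. So some element of the kernel has $\chi=-1$. Its two parts give words $U,V$ of the same length $l$ and the same sum $k\le sl$, with weights of opposite signs. Take $T\ge\max(12,2sl)$ divisible by $4$. Append to both words $s-1$ copies of $U$, then $T/2-k$ letters $s$, then $T/2-sl+k$ letters $0$. Both results have length $T$ and sum $sT/2$, and one of them has negative weight.
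\end{proof}

The next definition lists the operations that these words provide.

\begin{definition}{\bf (Register programs)}
Let $\gamma>0$. A \emph{$\gamma$-program} acts on real registers $y_r$, $r\in\bZ$, by the instructions
$$
y_r\leftarrow0,\quad y_r\leftarrow y_r+a\ \ (a\in\bR),\quad y_r\leftarrow\sigma(y_r),\quad y_r\leftarrow-\gamma y_r,\quad y_r\leftarrow y_r+y_{r\pm1}.
$$
It is a fixed finite sequence of \emph{rounds}. A round consists of finitely many instructions that involve pairwise disjoint sets of registers.
\end{definition}

A program can copy or move a value into an adjacent free register, and it can double a value with the help of one. If the initial contents and the constants $a$ are multiplied by $\Lambda>0$, then so are all later contents.

\begin{theorem}\label{compile}
Let $\bw$ be admissible. There are $\gamma\ge2$, $C>0$ and an invertible $A\in\bR^{d\times d}$ with the following property. Suppose that a $\gamma$-program of $t$ rounds, started with $(y_1,\dots,y_d)=Ax$ and all other registers zero, leaves $h(x)$ in $y_1$. Then, on any compact subset of $\bR^d$ and for every $L\ge C(t+1)$, the function $h$ is realized by a network of depth $L$ with the frozen mask $\bw$.
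\end{theorem}

\begin{proof}
Let $T$ be as in Lemma \ref{words}. Every neuron not mentioned below is off.

\emph{Loading the input.} Concatenating $d$ words, each one of the first two words of Lemma \ref{words}, gives words $U_1,\dots,U_d$ of a common length $l$ such that $U_k$ has sum $a-k$ for some integer $a$. Let $\Delta>l$ be a multiple of $T/2$. From the input position $k$ follow the path with $(d-k)\Delta$ letters $0$, then $k\Delta$ letters $s$, then $U_k$. Make the neurons on these $d$ paths linear.

Let $k'<k$. Until path $k'$ starts to move, it lies strictly to the left of all of path $k$. During its letters $s$ it is more than $s\Delta$ behind path $k$, and during $U_{k'}$ it advances by at most $sl$. Since edges never lead to the left, no edge leads from path $k$ to path $k'$. The matrix of the affine map from $x$ to the $d$ endpoints is therefore triangular with nonzero diagonal. Consecutive endpoints are exactly $s\Delta$ apart.

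\emph{Registers.} Renumber the layers and positions so that the first endpoint is $(0,0)$. Call $2i/s-n$ the \emph{offset} of the neuron $(n,i)$. An edge changes the offset by at most $1$ in absolute value, and the letters $0$ and $s$ change it by $-1$ and $+1$. After $k$ rounds, register $r$ will be the neuron in layer $kT$ with offset $rT$. We say that it contains $y(x)$ if its output is $g_{k,r}\,y(x)$ plus a constant, where
$$
g_{k,r}:=w_0^{(k-r)T/2}\,w_s^{(k+r)T/2}.
$$
This number is positive because $T/2$ is even. The $d$ endpoints are registers, and they contain an invertible linear image of $x$. A path from register $r$ after $k$ rounds to register $r'$ after $k+1$ rounds has weight $g_{k+1,r'}/g_{k,r}$ if it uses only the letters $0$ and $s$. Such a path therefore transmits the content unchanged.

\emph{One round.} For $0\le n\le T$ let $\beta(n):=\min\{n,\,T-n,\,2+(n\bmod 2)\}$, which is the sequence $0,1,2,3,2,3,\dots,3,2,1,0$. We describe paths by their offsets in the $T+1$ layers of the round.
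\begin{itemize}
\item To keep $y_r$, use the path $rT+\beta(n)$. Adding a constant requires no change. To obtain $\sigma(y_r)$, choose the last bias so that the last pre-activation is exactly $g_{k+1,r}\,y_r$. To obtain $0$, use no path.
\item To add $y_r$ to $y_{r+1}$, use the three paths $rT-\beta(n)$, $rT+n$ and $(r+1)T+\beta(n)$. For $1\le n<T$, the $n$-th neuron of the middle path differs in offset from the first path in layers $n\pm1$ by $n+\beta(n\pm1)$. This exceeds $1$ except for the first edge of the middle path. The situation at the third path is symmetric. So these neurons support no further paths. The mirror image adds $y_{r+1}$ to $y_r$.
\item Following the negative word of Lemma \ref{words} multiplies $y_r$ by a fixed number $-\gamma_0<0$. This path stays within $T/2$ of the offset $rT$.
\end{itemize}
Paths of the first two kinds stay within $3$ of the offsets spanned by their registers. Paths of the third kind are translates of one another by multiples of $T$. Since $T\ge12$, no edge joins paths that belong to different instructions. Thus $T$ layers execute any round of a $\gamma_0$-program.

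Finally, $O(1)$ rounds move the input to the registers $2,4,\dots,2d$. Keep data in the even registers and use the odd ones for copying and doubling. A round of a $\gamma$-program, where $\gamma=2^k\gamma_0\ge2$ for a fixed $k$, then takes $O(1)$ rounds of a $\gamma_0$-program. A path of letters $0$ carries the result to layer $L$, where the output layer removes the factor and the constant.
\end{proof}

\section{Computation and Storage with a Frozen Mask}

We fix $\gamma\ge2$ and construct two programs. The first evaluates a small network approximately. The second reads a large memory exactly.

By a \emph{network of size $P$}, where $P\ge2$, we mean a ReLU network on any acyclic graph, with affine outputs, which has at most $P$ inputs, neurons and outputs, and whose parameters are bounded by $2^P$.

\begin{lemma}\label{small}
Let $\Phi$ be a network of size $P$ and let $\Lambda>0$. There are $\Lambda'>0$ and a $\gamma$-program of $P^{O(1)}$ rounds with the following property. If the registers $1,2,\dots$ contain $\Lambda y$ followed by zeros, where $\|y\|_\infty\le2^P$, then at the end they contain $\Lambda'y'$ followed by zeros, where $\|y'-\Phi(y)\|_\infty\le2^{-P}$.
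\end{lemma}

\begin{proof}
Allow for the moment the extra instructions $y_r\leftarrow ay_r$ with $|a|\le2^P$. Adjacent registers can then be exchanged:
$$
(y,z)\to(y+z,z)\to(y+z,-z)\to(y+z,y)\to(y+z,-y)\to(z,-y)\to(z,y).
$$
Hence $\Phi$ is evaluated exactly by $K=P^{O(1)}$ extended instructions on at most $K$ registers.

Replace every multiplier $a$ by a number $\tilde a$ such that $|\tilde a-a|\le\gamma2^{-t}\le1$ and $2^t\tilde a$ equals $k$ or $-\gamma k$ for an integer $k\ge0$. All intermediate values are bounded by $2^{O(PK)}$, and every instruction is $2^{P+1}$-Lipschitz in the maximum norm. The output therefore changes by at most $\gamma2^{-t}2^{O(PK)}$, which is below $2^{-P}$ for some integer $t=O(PK)$.

To run the modified program, spread the data over every third register. Additions pass through the free registers in between. With two free registers, a value is multiplied by an integer $k\ge0$ in $O(\log(k+2))$ rounds, by doubling and adding. In place of $y_r\leftarrow\tilde ay_r$, multiply that register by $2^t\tilde a$ and every other data register by $2^t$. The common scale $\Lambda$ becomes $2^t\Lambda$, and later additive constants are scaled accordingly. At the end, clear the unused registers and move the outputs together.
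\end{proof}

This simulation is too slow for the memory, whose running time must be linear. We use instead the map
$$
G(y):=3y-\gamma\,\sigma(3y-3/2).
$$
It satisfies $G(0)=0$, $G(1/2)=3/2$ and $G(1)\le0$. So it maps both $I_0:=[0,1/3]$ and a closed interval $I_1\subset(1/2,1]$ affinely onto $[0,1]$. Taking successive preimages, we find for every bit string $(e_0,\dots,e_{Q-1})$ a \emph{code} $\theta$ whose iterates satisfy $G^k(\theta)\in I_{e_k}$ for $0\le k<Q$. With $\clip(y):=\sigma(1-\sigma(1-y))$, the bits are recovered by
\begin{equation}\label{decode}
e_k=\clip\bigl(6G^k(\theta)-2\bigr).
\end{equation}

\begin{lemma}\label{memory}
Let $\theta_0,\dots,\theta_{Q^2-1}$ be codes of strings of $Q$ bits. There is a $\gamma$-program of $O(Q)$ rounds, using only the registers $1,2,\dots$, that transforms $(k',z',0,0,\dots)$ into $(\gamma^2v,0,0,\dots)$ with $v\in[0,1]$. If $|k'-k|\le1/4$ and $|z'-z|\le1/4$ for integers $0\le k<Q$ and $0\le z<Q^2$, then $v=G^k(\theta_z)$.
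\end{lemma}

\begin{proof}
For an integer $j$, the function
$$
\rho_j(y):=-\gamma\,\sigma\bigl(-\gamma(y-j+1/4)\bigr)
$$
is computed within one register. If $y$ is within $1/4$ of an integer $i$, then $\rho_j(y)=0$ for $i\ge j$, and $\rho_j(y)\le-\gamma^2/2\le-2$ for $i<j$.

We first produce
$$
\theta_z=\theta_0+\sum_{j=1}^{Q^2-1}h_j{\bf 1}[z\ge j],\qquad h_j:=\theta_j-\theta_{j-1}\in[-1,1].
$$
The $j$-th term equals $\sigma(h_j+\rho_j(z'))$ if $h_j\ge0$, and $-\gamma\sigma(|h_j|/\gamma+\rho_j(z'))$ otherwise. Divide the registers $3,\dots,3Q+2$ into $Q$ consecutive triples and assign at most $Q$ terms to each. Copy $z'$ along the line, and retain it only in the first register of each triple. All triples now work simultaneously. For each of its terms, a triple copies $z'$ into its second register, computes the term there, and adds it to its third register. Then clear the first two registers of every triple and sum from right to left. After adding $\theta_0$, register $3$ contains $\theta_z$. This takes $O(Q)$ rounds and leaves $k'$ in register $1$.

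Write $Y$ for register $3$. For $j=1,\dots,Q-1$ perform in turn
$$
Y\leftarrow Y+2\sigma\bigl(Y+\rho_j(k')\bigr),\qquad
Y\leftarrow Y-\gamma\,\sigma\bigl(Y-3/2+\rho_j(k')\bigr).
$$
Each increment is formed in register $2$, which is adjacent to both $k'$ and $Y$, so each step takes $O(1)$ rounds. For $Y\in[0,1]$, the two steps replace $Y$ by $G(Y)$ if $j\le k$, and leave it unchanged if $j>k$. The final value is thus $G^k(\theta_z)$.

Lastly, replace $Y$ by $\sigma(\gamma^2-\gamma\sigma(\gamma-\gamma Y))=\gamma^2\clip(Y)$, move it to register $1$, and clear the others. The clipping gives $v\in[0,1]$ for arbitrary $k'$ and $z'$.
\end{proof}

\section{The Number of Sequences of Activation Matrices}

We turn to the upper bound on the pseudo-dimension. In this section all masks are free.

Collect the masks in $u\in\bR^p$ and the biases in $b\in\bR^q$. Then
$$
p=(s+1)L,\qquad q=\sum_{n=1}^Lm_n,\qquad D:=p+q=O(L^2).
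$$
We use Warren's theorem \cite{Warren} in the following weakened form, see \cite{GJ}: $N$ real polynomials of degree at most $\delta\ge1$ in $k$ variables have at most
\begin{equation}\label{warren}
(8e\delta N)^k
\end{equation}
distinct sign vectors in $\{-1,0,1\}^N$.

Fix inputs $x_1,\dots,x_M$. A \emph{unit} is a neuron evaluated on one of these inputs, so there are $N:=Mq$ units. The \emph{parents} of a unit at position $i$ are the units at positions $i-s,\dots,i$ of the preceding layer, for the same input. We perturb the network by adding a fixed number $\xi_a$ to the pre-activation of each unit $a$.

Let $\tau:=\lceil\sqrt L\,\rceil$ and divide the layers into at most $\tau$ blocks of at most $\tau$ consecutive layers. A \emph{block system} consists of a block together with a choice of activation matrices, for every input, in all layers before it. In those layers $\sigma$ is replaced by multiplication by the chosen matrices. Inside the block $\sigma$ is kept. The pre-activations $v_a(u,b)$ of the units of the block are then continuous functions on $\bR^D$. There are finitely many block systems.

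\begin{lemma}\label{generic}
For almost every $\xi\in\bR^N$, in every block system and at every $(u,b)$, at most $D$ of the functions $v_a$ vanish.
\end{lemma}

\begin{proof}
Fix a system and a set $Z$ of $D+1$ of its units. If $v_a=0$ for all $a\in Z$, these units have output zero. Then the numbers $\xi_a$, $a\in Z$, are locally Lipschitz functions of $u$, $b$ and the remaining $\xi_a$. So $\xi$ lies in a locally Lipschitz image of $\bR^{N-1}$, which is a null set.
\end{proof}

Fix such a $\xi$ and a block system. For a set $B$ of units in one layer of the block, let $\overline B$ consist of $B$ and all its ancestors within the block. Let $\nu(B)$ be the number of \emph{patterns} $(\sgn v_a(u,b))_{a\in\overline B}$ as $(u,b)$ ranges over $\bR^D$, with $\nu(\emptyset)=1$.

A pattern $\pi$ fixes the relevant entries of the activation matrices. Formula (\ref{product}) therefore gives polynomials $v_a^\pi(u,b)$, affine in $b$ and of degree at most $L$ in $u$, which equal $v_a$ wherever the pattern is $\pi$. The polynomial $v_a^\pi$ depends only on the values of $\pi$ at the ancestors of $a$. By induction over the layers, $(u,b)$ has pattern $\pi$ if and only if $\sgn v_a^\pi(u,b)=\pi_a$ for all $a\in\overline B$.

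The next lemma reduces the count for any set of units to sets of at most $D$ units.

\begin{lemma}\label{reduce}
With $E:=(q+1)(24eLqN)^{p\tau}$, it holds that
$$
\nu(B)\le3^DE\sum_{B'\subseteq B,\ |B'|\le D}\nu(B').
$$
\end{lemma}

\begin{proof}
Let $\pi$ be a pattern on $\overline B$, and fix a value of $u$ at which it occurs. The biases $b$ that produce $\pi$ at this $u$ form a nonempty set defined by affine equations and strict affine inequalities. Let $z$ be the point of least Euclidean norm in its closure, let $\pi'$ be the pattern at $(u,z)$, and let $Z:=\{a\in\overline B:\pi'_a=0\}$. By continuity, $v_a(u,z)=v_a^\pi(u,z)$ and $\pi'_a\in\{\pi_a,0\}$. Since $|Z|\le D$, each $\pi'$ arises from at most $3^D$ patterns $\pi$. It remains to count the patterns $\pi'$.

Consider the affine space $H:=\{b:v_a^\pi(u,b)=0\text{ for all }a\in Z\}$. The inequalities for $a\notin Z$ are strict at $z$, so all points of $H$ near $z$ belong to the closure above. Hence $z$ is the point of least norm in $H$. Furthermore,
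\begin{equation}\label{system}
H=\{b:v_a^{\pi'}(u,b)=0\text{ for all }a\in Z\}.
\end{equation}
Indeed, for $b$ in either set, induction over the layers gives $v_a^\pi=v_a^{\pi'}$ for all $a\in\overline B$. The two patterns differ only on $Z$, and a unit with zero pre-activation has zero output under both.

Choose $B'\subseteq B$ with $|B'|\le D$ and $Z\subseteq\overline{B'}$, by taking one element of $B$ for each element of $Z$. The restriction of $\pi'$ to $\overline{B'}$ is one of $\nu(B')$ patterns. It determines $Z$ and the equations in (\ref{system}), which we write as $F(u)b=f(u)$ with polynomial entries of degree at most $L$. It suffices to show that each such system of equations gives at most $E$ patterns $\pi'$ as $u$ varies.

The solution of least norm is $z=\lim_{\varepsilon\downarrow0}(F^{\top}F+\varepsilon I)^{-1}F^{\top}f$. Expand
$$
\det(F^{\top}F+\varepsilon I)=\sum_{k=0}^q\Delta_k(u)\varepsilon^k,\qquad
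\operatorname{adj}(F^{\top}F+\varepsilon I)F^{\top}f=\sum_{k=0}^qZ_k(u)\varepsilon^k.
$$
All $\Delta_k(u)$ are nonnegative. For the first $k$ with $\Delta_k(u)>0$ we have $z=Z_k(u)/\Delta_k(u)$, and these polynomials have degree at most $2Lq$. Fix one of the $q+1$ values of $k$. Once the signs in the earlier layers of the block are given, the signs in the next layer are those of the expressions $\Delta_k\,v_a^{\pi'}(u,Z_k/\Delta_k)$. These are at most $N$ polynomials in $u$ alone, of degree at most $3Lq$. Applying (\ref{warren}) with $p$ variables in each of at most $\tau$ layers gives the bound $E$.
\end{proof}

We can now remove the logarithm from the known bound.

\begin{theorem}\label{upper}
For all $d,s\ge1$ there is $C$ such that $\Pdim\cH_L\le CL^3$ for all $L\ge1$.
\end{theorem}

\begin{proof}
Suppose that $2^M$ networks shatter $x_1,\dots,x_M$ with thresholds $t_\mu$. After raising the thresholds slightly, no output equals its threshold. The $2^M$ sign vectors then persist for all small $\xi$, and we choose a small $\xi$ as in Lemma \ref{generic}.

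In a block system, let $\nu_n$ be the maximum of $\nu(B)$ over sets of at most $D$ units in the $n$-th layer of the block. Then $\nu_1\le3^D$. For $n>1$, such a set has at most $3^D$ sign vectors of its own and at most $(s+1)D$ parents. Lemma \ref{reduce}, applied to the set of parents, yields
$$
\nu_n\le9^D\,2^{(s+1)D}E\,\nu_{n-1}.
$$
Now apply the lemma to the whole last layer $B$ of the block, for which $\overline B$ is the entire block. There are at most $(N+1)^D$ subsets $B'$. The logarithm of the number of patterns of the block system is therefore at most
$$
C\bigl(\tau D+\tau\log E+D\log(N+1)\bigr)\le C\bigl(L^{5/2}+L^2\log(2ML)\bigr).
$$

In the perturbed network, the pattern of each block is a pattern of the block system determined by the earlier blocks. Multiplying over the blocks, at most $\exp(CL^3+CL^{5/2}\log(2ML))$ collections of activation matrices occur on the $M$ inputs. For each of them, the $M$ outputs are polynomials of degree at most $L+1$ in the $O(L^2)$ parameters, including those of the output layer. One more application of (\ref{warren}) gives
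$$
M\log2\le CL^3+CL^{5/2}\log(2ML),
$$
and hence $M=O(L^3)$.
\end{proof}

\section{Approximation Power and VC Dimension of Deep Convolutional Neural Networks}

We are now in a position to answer the questions raised in the introduction. The only missing piece is a description of a smooth function that can be read locally.

\begin{lemma}\label{table}
Let $f\in\cF^\alpha$, let $K\ge2$ be an integer, and put $m:=\lceil K\max(\alpha,1)\rceil$. There is a table of $R$ records of $B$ bits each, with $B=O(K^d)$ and $RB=O(2^{dK})$, and there are two Boolean circuits of size $K^{O(1)}$, with the following property. The first circuit maps $\kappa\in\{0,\dots,2^m\}^d$ to the index of a record. The second maps $\kappa$ and this record to a dyadic rational within $C2^{-K\alpha}$ of $f(2^{-m}\kappa)$.
\end{lemma}

\begin{proof}
On a closed dyadic cube $I$ of side $2^{-j}$, a Taylor polynomial $p_I$ of degree $r_\alpha$ approximates $f$ within $C2^{-j\alpha}$. Let $y_I\in[0,1]^d$ be the rescaled coordinate on $I$, and let $I'$ be the parent of $I$. Define recursively
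\begin{equation}\label{recursion}
\tilde p_I:=\tilde p_{I'}+2^{-\lfloor j\alpha\rfloor}\sum_{|\lambda|\le r_\alpha}a_{I,\lambda}\,y_I^\lambda,
\end{equation}
where $a_{I,\lambda}$ are the nearest integers to the coefficients of $2^{\lfloor j\alpha\rfloor}(p_I-\tilde p_{I'})$ in the variable $y_I$. For $j=0$ we take $\tilde p_{I'}=0$. Only the last rounding contributes to $p_I-\tilde p_I$, so $|f-\tilde p_I|\le C2^{-j\alpha}$ on $I$ with $C$ independent of $j$. It follows that $|p_I-\tilde p_{I'}|\le C2^{-j\alpha}$ on $I$. By equivalence of norms on polynomials of degree $r_\alpha$, all $a_{I,\lambda}$ are $O(1)$.

Let $K_0:=K-\lceil\log_2K\rceil$. For each of the $R=2^{dK_0}$ cubes of level $K_0$, record the integers $a_{I,\lambda}$ of the cube, of its ancestors, and of its descendants down to level $K$. This takes $B=O(K+2^{d(K-K_0)})=O(2^{d(K-K_0)})$ bits. The first circuit locates a cube of level $K$ containing $2^{-m}\kappa$ and returns its ancestor of level $K_0$. The second evaluates (\ref{recursion}) at that point, using $O(K)$ exact arithmetic operations on numbers of $O(K)$ bits.
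\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $d\ge1$, $s\ge2$ and $\alpha>0$, and let $\bw\in\bR^{s+1}$ be admissible. There are $c,C>0$ such that for all $L\ge1$,
\begin{equation}\label{rate}
cL^{-3\alpha/d}\le\cE_\alpha(\cH_L)\le\cE_\alpha(\cH_L(\bw))\le CL^{-3\alpha/d}
\end{equation}
and
\begin{equation}\label{vc}
cL^3\le\VC\cH_L(\bw)\le\VC\cH_L\le\Pdim\cH_L\le CL^3.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in (\ref{vc}) is Theorem \ref{upper}. By (\ref{link}), each of the two lower bounds follows from the upper bound in the other line. So it remains to prove the upper bound in (\ref{rate}). Let $f\in\cF^\alpha$, and apply Lemma \ref{table} with a large $K$.

\emph{Storing the table.} Choose an integer $Q=O(2^{dK/3})$ with $Q\ge B$ and $Q^3\ge2RB$. A string of $Q$ bits holds $\lfloor Q/B\rfloor\ge Q/(2B)$ records, so $Q^2$ strings hold the table. Let $\theta_z$ be their codes. The \emph{address} $(k,z)$ of a record consists of its starting position $k$ and the number $z$ of its string, and is computed from the index by integer division. By (\ref{decode}), a network of size $O(B)$ recovers the record from $G^k(\theta_z)$.

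\emph{Rounding the input.} Put $\eta:=1/(2d+1)$, and for $0\le l\le2d$ let $\kappa_l(x)$ have the coordinates $\lfloor2^mx_i+l\eta\rfloor$. Then $\|x-2^{-m}\kappa_l(x)\|_\infty\le2^{-m}$, so the values of $f$ at these two points differ by $O(2^{-K\alpha})$. Call $l$ \emph{good} for $x$ if every $y=2^mx_i+l\eta$ has fractional part at most $1-\eta$. Each coordinate excludes at most one $l$, so at least $d+1$ indices are good. For good $l$, the binary digits of $\lfloor y\rfloor$ are produced exactly by
$$
e\leftarrow\clip\bigl(1+(y-2^j)/\eta\bigr),\qquad y\leftarrow y-2^je,\qquad j=m,m-1,\dots,0.
$$

\emph{Two small networks.} On bits, $1-\sigma(e+e'-1)$ is the NAND gate, so ReLU networks evaluate Boolean circuits. We obtain networks $\Phi$ and $\Psi$ of size $P=K^{O(1)}$ as follows. The network $\Phi(x)$ returns $x$ and $2d+1$ pairs. For good $l$, the $l$-th pair is the address $(k_l,z_l)$ of the record of $\kappa_l(x)$. The network $\Psi(x,v_0,\dots,v_{2d})$ recomputes $\kappa_l(x)$, decodes a record from $v_l$, and applies the second circuit of Lemma \ref{table}, separately for each $l$. It returns the median of the $2d+1$ results, which is a fixed composition of maxima and minima. Since the good indices form a majority,
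\begin{equation}\label{median}
|\Psi(x,v)-f(x)|\le C2^{-K\alpha}\quad\text{whenever }v_l=G^{k_l}(\theta_{z_l})\text{ for all good }l.
\end{equation}

\emph{The program.} Take $\gamma$ and $A$ from Theorem \ref{compile}. Starting from $Ax$, evaluate $\Phi\circ A^{-1}$ by Lemma \ref{small}. For each $l$ in turn, use the same lemma to bring the $l$-th pair to the right end of the occupied registers, and run Lemma \ref{memory} there at the current scale. Finally evaluate $\Psi$ by Lemma \ref{small}, absorbing the factors $\gamma^2$ into its weights.

Lemma \ref{small} is used $O(1)$ times. The values passed between the stages and the Lipschitz constant of $\Psi$ are at most $2^{O(P^2)}$. Hence we can use that lemma with a larger size parameter, still $K^{O(1)}$, so that the addresses have error at most $1/4$ and all other errors change the result by at most $2^{-K\alpha}$. The memory then returns the exact value for every good $l$, and (\ref{median}) applies.

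The program has $O(Q)+K^{O(1)}=O(2^{dK/3})$ rounds. Up to a constant factor, which the output layer removes, its result is uniformly within $C2^{-K\alpha}$ of $f$. By Theorem \ref{compile} this function belongs to $\cH_L(\bw)$ whenever $L\ge C2^{dK/3}$. Taking the largest such $K$ proves the bound for large $L$. For the remaining $L$ we use the zero function.
\end{proof}

Neither half of admissibility can be dropped.

\begin{theorem}\label{necessary}
If $\bw$ is balanced and $d=1$, then $\VC\cH_L(\bw)\le CL^2$ and $\cE_\alpha(\cH_L(\bw))\ge cL^{-2\alpha}$. If $\bw$ is not primitive and $d\ge2$, then $\cE_\alpha(\cH_L(\bw))\ge c$. Consequently, a frozen mask attains the rate $L^{-3\alpha/d}$ in every dimension if and only if it is admissible.
\end{theorem}

\begin{proof}
Suppose that $d=1$ and $\sgn w_j=\epsilon\eta^j$ on $S$. Put $g(n,i):=\epsilon^n\eta^{i-1}$, so that $g(n,i)w_j=|w_j|\,g(n-1,i-j)$. By induction, $g(n,i)$ times the pre-activation of the neuron $(n,i)$ is nondecreasing in $x$, and so is $g(n,i)$ times its output. Each diagonal entry of each activation matrix thus changes at most once on $[0,1]$. By (\ref{product}), every $h\in\cH_L(\bw)$ has at most $q+1=O(L^2)$ affine pieces. Such a function cannot realize alternating labels on $2q+3$ points. This bounds the VC dimension, and (\ref{link}) bounds the error.

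If $\bw$ is not primitive, the sums of two words of equal length never differ by $1$. Then no neuron depends on both of the first two coordinates of $x$. The mixed difference of every $h\in\cH_L(\bw)$ in these coordinates vanishes, so $h$ is at uniform distance at least $1/4$ from their product. A fixed multiple of this product lies in $\cF^\alpha$.
\end{proof}

The convergence theorem \cite[Theorem 6.1]{XZ} requires masks with $w_0^{(n)}=1$ and $\sum_n\sum_{j\ge1}|w_j^{(n)}|<\infty$. One might expect layers so close to the identity to be weak approximators. The next result shows that this condition on the masks is compatible with the optimal rate. We make no claim that the biases are summable.

\begin{corollary}
Freeze the masks as $\bw^{(n)}:=(1,4^{-k},-16^{-k})$ for $2^k\le n<2^{k+1}$, $k\ge0$. The resulting networks of depth $L$ approximate $\cF^\alpha$ uniformly within $CL^{-3\alpha/d}$.
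\end{corollary}

\begin{proof}
The last complete range $2^k\le n<2^{k+1}$ contains more than $L/4$ layers. Before it, make the positions $1,\dots,d$ linear and all others off. Up to a constant vector this maps $x$ to $A_kx$, where $A_k$ is unit lower triangular. By summability of the masks, $A_k$ and $A_k^{-1}$ are bounded uniformly in $k$. Within the range, multiplying the neuron at position $i$ by $4^{ki}$ turns the mask into $(1,1,-1)$. We thus have a network with this admissible mask, whose input is the image of $x$ under a matrix which, like its inverse, has norm $L^{O(1)}$. In the proof of Theorem \ref{main} this matrix can be inverted together with $A$. A path of letters $0$ carries the result to layer $L$.
\end{proof}

Theorem \ref{main} also has a statistical consequence. Let $M\ge2$ independent copies of $(X,Y)\in[0,1]^d\times[-1,1]$ be given, and let $f(x):={\mathbb E}[Y\mid X=x]$. Let $\hat f$ be a least squares estimator over a class $\cH$, assumed as usual to exist, truncated to $[-1,1]$. By \cite[Theorem 11.5]{Gyorfi},
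$$
{\mathbb E}|\hat f(X)-f(X)|^2\le C\,\frac{(1+\Pdim\cH)\log M}{M}+2\inf_{h\in\cH}{\mathbb E}|h(X)-f(X)|^2.
$$
Substituting (\ref{rate}) and (\ref{vc}) gives the following bound, which is the minimax rate up to the logarithm.

\begin{corollary}
Let $s\ge2$, and let $\cH$ be $\cH_L$, or $\cH_L(\bw)$ with $\bw$ admissible, where $L=\lceil(M/\log M)^{d/(6\alpha+3d)}\rceil$. If $f\in\cF^\alpha$, then
$$
{\mathbb E}|\hat f(X)-f(X)|^2\le C\left(\frac{\log M}{M}\right)^{2\alpha/(2\alpha+d)}.
$$
\end{corollary}

We close with two comments on the scope of these results. First, the biases are unrestricted, as in \cite{Lin,XZ}. The subclass used in \cite{Zhou,YangZhou}, whose bias vectors are constant away from their ends, has only $O(L)$ parameters, and Theorem \ref{main} does not apply to it. Second, as in other constructions based on bit extraction, the biases carry many significant digits and depend discontinuously on $f$. The cubic law reflects this: the network has of order $L^2$ biases, and its depth allows of order $L$ bits to be read from each.

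\end{document}
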